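\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathfrak{G}}

\begin{document}
\begin{center}
{\LARGE\bf Stability of the Randomness Condition\\ and Undecidability of\\ Cram\'er-Rao type Trade-off Relations\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask which functions of the weight matrix occur as the attainable Cram\'er-Rao type bound of some quantum model. This question is shown to be undecidable, even approximately and even for five parameters. The necessary Hilbert space dimension has no computable bound in terms of the accuracy. The linear Fisher information inequalities valid in all models cannot be listed by an algorithm, and one of them fails on a von Neumann algebra. The proof shows that Hayashi's randomness condition is stable uniformly in the dimension, and uses it to encode any nonlocal game in a five-parameter model.
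\end{abstract}

\section{Introduction}
The covariance matrix $V$ of a locally unbiased measurement satisfies $V\ge J^{-1}$, where $J$ is the Fisher information matrix of the symmetric logarithmic derivatives (SLDs). With two or more parameters, equality is exceptional. So one chooses a weight matrix $g>0$ and minimizes $\tr gV$. The infimum $C(g)$ is the attainable Cram\'er-Rao type bound. As a function of $g$, it determines the closure of the set of covariance matrices, and hence every trade-off between the errors of the parameters.

This function is known in several families. Yuen and Lax, and Holevo, treated Gaussian shift models. See Refs.~\cite{YL,Hol}. Nagaoka solved the two-parameter spin 1/2 model, and Matsumoto solved pure state models. See Refs.~\cite{Nag,Mat}. Hayashi solved the three-parameter spin 1/2 model by linear programming. See Ref.~\cite{Hay}, and also Ref.~\cite{GM}. He showed that $C(g)$ is at most the random limit $(\tr\sqrt{J^{-1/2}gJ^{-1/2}})^2$, with equality exactly when the SLDs obey an algebraic relation, the randomness condition. Yamagata recently gave such models with arbitrarily many parameters. See Ref.~\cite{Yam}.

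For general models there are trade-off inequalities and a conic program. See Refs.~\cite{Zhu,KGV,LW,HO}. The bound of a given finite-dimensional model is computable, although Conlon et al.\ proved that deciding the attainability of the SLD bound is NP-hard. See Ref.~\cite{Con}.

Behind these results lies a classification problem. Which functions between the SLD bound and the random limit actually occur, and which general laws exclude the others? We prove that there is no effective answer, already for five parameters.
\begin{itemize}
\item No algorithm decides whether a finite table of values of $C$ is approximately realized by some model.
\item Every trade-off is reproduced to accuracy $\varepsilon$ in a dimension depending only on $\varepsilon$, but this dimension has no computable bound.
\item The linear inequalities between optimal Fisher informations that hold in all models are not recursively enumerable.
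\item One of these inequalities is violated by a model on a von Neumann algebra.
\end{itemize}
When the number of parameters is allowed to grow, the first two phenomena persist at one fixed accuracy.

In \S\ref{sec:info} we fix the setting, and in \S\ref{sec:real} we state the results precisely. In \S\ref{sec:lp} we recall the dual problem of Ref.~\cite{Hay}. In \S\ref{sec:stab} we derive from it a form of the randomness condition that is stable uniformly in the dimension. In \S\ref{sec:sym} we show that attainable bounds can then force an arbitrary model to contain a tracial operator algebra, and can test spectra in that algebra. In \S\ref{sec:five} and Appendix~\ref{app:enc}, any nonlocal game is encoded in five parameters. The main theorems are proved in \S\ref{sec:und} and Appendix~\ref{app:fix}.

The source of undecidability is the theorem ${\rm MIP}^*={\rm RE}$, which we quote. See Refs.~\cite{JNVWY,Dong}. Inferring operator relations from extremal statistics is the idea of self-testing. See Ref.~\cite{MY}. For Bell correlations of a fixed size, undecidability of exact membership is due to Fu, Miller and Slofstra. See Ref.~\cite{FMS}. Collins and Dykema related Connes' embedding problem to spectra of linear expressions with matrix coefficients. See Ref.~\cite{CD}. Here we must work with one system, no tensor product structure, and real scalar coefficients.

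A {\it symmetry} is a selfadjoint unitary. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert-Schmidt norms. A {\it tracial algebra} $(\M,\tau)$ is a von Neumann algebra with a faithful normal tracial state.

\section{Fisher information and attainable bounds}\label{sec:info}
\begin{defi}\rm
An {\it $n$-parameter model} $P$ consists of a density operator $\rho$ on a separable Hilbert space and a linear map $x\mapsto D_x$ from $\R^n$ to the selfadjoint trace class operators of trace zero. For a measurement (POVM) $M$ with finitely many outcomes, the Fisher information matrix is given by
\begin{equation}\label{fisher}
F_M(x,x):=\sum_k\frac{(\tr M_kD_x)^2}{\tr M_k\rho}=\sum_k\sup_{s\in\R}\tr M_k(2sD_x-s^2\rho).
\end{equation}
We require $J(x):=\sup_MF_M(x,x)<\infty$ for all $x$. The model is {\it regular} if $x\mapsto D_x$ is injective.
\end{defi}
Here $D_x$ is the derivative of the state in the direction $x$. In finite dimension, finiteness of $J$ means that there are SLDs $L_x$, linear in $x$, with $D_x=\frac12(L_x\rho+\rho L_x)$. Then $J(x)=J(x,x)$, where $J(x,y)={\rm Re}\tr\rho L_xL_y$. See Ref.~\cite{BC}. Such data always come from a smooth family, namely the normalization of $(1+L_\theta/2)\rho(1+L_\theta/2)$.

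A model {\it on a von Neumann algebra} is defined in the same way, with normal functionals $\rho,D_x$ and measurements in the algebra. Models are on Hilbert spaces unless we say otherwise.

\begin{defi}\rm
For real matrices $G\ge0$ and $g>0$, put
\[
h(G):=\sup_M\tr GF_M,\qquad C(g):=\inf_{M:F_M>0}\tr gF_M^{-1}.
\]
We abbreviate $h(x,y):=h(xx^T+yy^T)$. Two regular models are {\it within a factor $\lambda$} if $\lambda^{-1}C(g)\le C'(g)\le\lambda C(g)$ for all $g>0$.
\end{defi}
By the classical Cram\'er-Rao theorem, $C(g)$ is the attainable bound of \S1. Note that $J(x)=h(xx^T)$. We write $\tr J$ for the sum of $J(x)$ over the standard basis.

\begin{lem}\label{basic}
The following hold, and {\rm(1), (2)} hold on von Neumann algebras too.
\begin{enumerate}
\item[\rm(1)] $|h(G)-h(G')|\le\|G-G'\|\tr J$ and $\sqrt{C(g+g')}\le\sqrt{C(g)}+\sqrt{C(g')}$. If $J=I$, then $\tr g\le C(g)\le n\tr g$.
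\item[\rm(2)] If two models are within a factor $\lambda$, then $\lambda^{-1}h\le h'\le\lambda h$.
\item[\rm(3)] The functions $h$ and $C$ of any model are pointwise limits of those of finite-dimensional models.
\item[\rm(4)] In each fixed dimension, $h(G)$ and $C(g)$ are given by explicit first-order formulas over $\R$ in the entries of $\rho,L_x,G,g$.
\item[\rm(5)] The direct sum with weights $p$ and $1-p$ of two models has the function $ph+(1-p)h'$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The first claim follows from $\tr F_M\le\tr J$. Choosing a measurement at random averages the Fisher matrices. Hence $C(g+g')\le C(g)/p+C(g')/(1-p)$, and we optimize $p$. If $J=I$, then $F_M\le I$, and mixing the optimal measurements for the $n$ coordinates gives, in the limit, $F_M\ge I/n$.

(2) By continuity we may take $G>0$. The Schwarz inequality gives $\|g^{1/2}G^{1/2}\|_1^2\le C(g)h(G)$. Let $F=F_M>0$ be nearly optimal for $G$, and put $g=FGF$. Then $C(g)\le\tr GF=\|g^{1/2}G^{1/2}\|_1$. Therefore $h(G)=\sup_g\|g^{1/2}G^{1/2}\|_1^2/C(g)$, which proves (2).

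(3) Take finite rank projections $\Pi_k\uparrow1$, and apply the channel $X\mapsto\Pi_kX\Pi_k\oplus\tr(1-\Pi_k)X$ to $P$. This creates no new Fisher matrices. Conversely, compressing the effects of a given $M$ recovers each nonzero term of (\ref{fisher}) as $k\to\infty$.

(4) Each term of $F_M$ is homogeneous of degree one in $M_k$. By Carath\'eodory's theorem for cones, $d^2+n(n+1)/2$ outcomes suffice in dimension $d$.

(5) Recording which summand occurred does not decrease $F_M$. After that, the two summands are optimized separately.
\end{proof}
By (3), $J$ is always a quadratic form. By (4) and Tarski's theorem (Ref.~\cite{Tar}), questions about models of a bounded dimension are decidable.

\section{Realization problem}\label{sec:real}
\begin{defi}\rm
For $\lambda>1$, let $d_n(\lambda)$ be the least $d$ such that every regular $n$-parameter model is within a factor $\lambda$ of a model of dimension at most $d$.
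\end{defi}
\begin{defi}\rm
An instance of the {\it realization problem} consists of $n$, a rational $\lambda>1$, rational weights $g_1,\dots,g_r>0$ and rational numbers $c_1,\dots,c_r>0$. The answer must be {\it yes} if some regular model has every $C(g_i)$ within a factor $\lambda$ of $c_i$. It must be {\it no} if no model achieves this within a factor $\lambda^2$. Otherwise either answer is allowed.
\end{defi}
\begin{defi}\rm
A {\it trade-off inequality} has the form $\sum_{i=1}^r\alpha_ih(G_i)\ge0$, with rational numbers $\alpha_i$ and rational $n\times n$ matrices $G_i\ge0$. It is {\it universal} if it holds in every $n$-parameter model.
\end{defi}

\begin{thm}\label{main}
Let $n=5$.
\begin{enumerate}
\item[\rm(1)] The numbers $d_5(1+1/k)$ are finite, but no computable function of $k$ bounds them.
\item[\rm(2)] No algorithm solves the realization problem.
\item[\rm(3)] The universal trade-off inequalities are not recursively enumerable.
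\item[\rm(4)] Some universal trade-off inequality is violated by a regular model on a von Neumann algebra. For some $\lambda>1$, this model is not within a factor $\lambda$ of any model on a Hilbert space.
\end{enumerate}
\end{thm}
\begin{thm}\label{fixed}
There is a rational constant $\lambda_0>1$ with the following properties. No computable function of $n$ bounds $d_n(\lambda_0)$, and no algorithm solves the realization problem with $\lambda=\lambda_0$ and variable $n$.
\end{thm}
The dimension and the decision problem are linked as follows.

\begin{lem}\label{net}
Let $\lambda>1$ be rational with $\lambda^4\le2$. Then $d_n(\lambda^5)$ is finite. An upper bound for it can be computed from $n$, $\lambda$ and the answers to finitely many instances with these $n$ and $\lambda$.
\end{lem}
\begin{proof}
A linear change of parameters in both models preserves being within a given factor. So it suffices to approximate models $P$ with $J=I$.

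Choose a rational $\delta>0$ with $1-2n\sqrt\delta\ge\lambda^{-1/2}$. Choose a finite set ${\cal W}\ni I$ of rational weights such that each $g>0$ of trace one satisfies $g\le g'\le g+\delta I$ for some $g'\in{\cal W}$. Suppose that the bounds of $P'$ and $P$ agree within a factor $\lambda^4$ on ${\cal W}$. Both models then have $C(I)\le2n^2$ and $C(g')\ge1/2$. By Lemma~\ref{basic}(1), both satisfy
\[
\sqrt{C(g')}\le\sqrt{C(g)}+n\sqrt{2\delta}\le\sqrt{C(g)}+2n\sqrt{\delta\,C(g')}.
\]
Thus $C(g)\le C(g')\le\lambda C(g)$ for both, and they are within a factor $\lambda^5$.

Since $\tr g\le C(g)\le n\tr g$, finitely many rational tables on ${\cal W}$ cover all models with $J=I$ within a factor $\lambda$. A table with the answer {\it yes} is matched within $\lambda^2$ by some model, hence within $\lambda^3$ by a finite-dimensional one. We find its dimension by testing $d=1,2,\dots$ in turn. The largest dimension found bounds $d_n(\lambda^5)$.
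\end{proof}

\section{Linear programming approach}\label{sec:lp}
In this section and the next, models are finite-dimensional. We need Hayashi's duality theorem in the following form for Fisher information.

\begin{prop}\label{dual}
$h(x,y)$ is the minimum of $\tr S$ over the selfadjoint $S$ with
\begin{equation}\label{feas}
S\ge B_{s,t}:=2D_{sx+ty}-(s^2+t^2)\rho\qquad\mbox{for all }s,t\in\R.
\end{equation}
\end{prop}
\begin{proof}
By (\ref{fisher}), $h(x,y)$ is the supremum of $\sum_{\omega\in\Omega}\tr M_\omega B_\omega$ over finite sets $\Omega\subset\R^2$ containing $0$ and measurements indexed by $\Omega$. So (\ref{feas}) implies $\tr S\ge h(x,y)$.

For fixed $\Omega$, semidefinite duality says that the maximum over $M$ equals the minimum of $\tr S$ subject to $S\ge B_\omega$ for $\omega\in\Omega$. See Ref.~\cite{YKL}. Hence the sets $\{S:\tr S\le h(x,y),\ S\ge B_\omega\ (\omega\in\Omega)\}$ are nonempty. They are compact because $B_0=0$, and they decrease as $\Omega$ grows. So they have a common point.
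\end{proof}

\section{Stability of the randomness condition}\label{sec:stab}
Put $N(x,y):=\frac12(L_x\rho L_y+L_y\rho L_x)$ and $N(x):=N(x,x)$, so that $\tr N(x)=J(x)$. For a $J$-orthonormal pair, the randomness condition of Ref.~\cite{Hay} reads $N(x)=N(y)$ and $N(x,y)=0$. We compare its failure with the statistical gain over random measurements.
\begin{defi}\rm
\begin{align*}
\Delta(x,y)&:=h(x,y)-\tfrac12\bigl(J(x)+J(y)\bigr),\\
r(x,y)&:=\tfrac12\|N(x)-N(y)\|_1+\|N(x,y)\|_1.
\end{align*}
\end{defi}
Since $h(x,y)\ge\max\{J(x),J(y)\}$, we have
\begin{equation}\label{Jclose}
|J(x)-J(y)|\le2\Delta(x,y).
\end{equation}

\begin{thm}\label{stab}
In every dimension, $\Delta(x,y)\le r(x,y)\le4\sqrt{h(x,y)\,\Delta(x,y)}$.
\end{thm}
\begin{proof}
For $v=x\cos\phi+y\sin\phi$ we have
\[
N(v)=\tfrac12\bigl(N(x)+N(y)\bigr)+\tfrac12\cos2\phi\,\bigl(N(x)-N(y)\bigr)+\sin2\phi\,N(x,y).
\]
Also $N(v)-2tD_v+t^2\rho=(L_v-t)\rho(L_v-t)\ge0$. Therefore
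\[
\tfrac12\bigl(N(x)+N(y)\bigr)+\tfrac12|N(x)-N(y)|+|N(x,y)|
\]
satisfies (\ref{feas}). This gives the first inequality.

Let $S$ be optimal in Proposition~\ref{dual}, and write $h=h(x,y)=\tr S$. The matrix polynomial $S-2tD_v+t^2\rho$ is nonnegative for all real $t$. By the matrix Fej\'er-Riesz theorem on the line (Ref.~\cite{RR}), such a quadratic polynomial equals $(\eta-t\zeta)(\eta-t\zeta)^*$ for some matrices $\eta,\zeta$. Thus
\[
\eta\eta^*=S,\qquad\zeta\zeta^*=\rho,\qquad\eta\zeta^*+\zeta\eta^*=2D_v.
\]
Put $\xi=L_v\zeta$. Then $\xi\xi^*=N(v)$ and ${\rm Re}\tr\eta\xi^*=\tr D_vL_v=J(v)$. So $\|\eta-\xi\|_2^2=h-J(v)$, and
\[
\|S-N(v)\|_1\le\|\eta-\xi\|_2\bigl(\|\eta\|_2+\|\xi\|_2\bigr)\le2\sqrt{h\,(h-J(v))}.
\]
Let $v'$ correspond to $\phi+\pi/2$. Since $(h-J(v))+(h-J(v'))=2\Delta(x,y)$, we get $\|N(v)-N(v')\|_1\le4\sqrt{h\Delta(x,y)}$. The cases $\phi=0$ and $\phi=\pi/4$ bound the two terms of $r(x,y)$.
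\end{proof}

Now let $n=m+2$, and name the standard basis $z,e_0,\dots,e_m$. We ask that each pair $(z,e_i)$ be nearly random, and that each pair $(e_0,e_i)$ nearly attain the SLD bound.
\begin{defi}\rm
The {\it defect} of the model is the largest of the numbers
\[
|J(z)-1|,\qquad\Delta(z,e_i)\ \ (i\ge0),\qquad J(e_0)+J(e_i)-h(e_0,e_i)\ \ (i\ge1).
\]
\end{defi}
\begin{cor}\label{rigid}
Suppose that the defect is at most $\delta\le1$. Put $\xi_i=L_{e_i}\rho^{1/2}$ and $\psi=N(e_0)^{1/2}$. There are symmetries $A_0=1,A_1,\dots,A_m$ such that, for all $i$,
\begin{align}
\|N(z)-\psi^2\|_1+\|N(z,e_i)\|_1&=O(\delta^{1/2}),\label{r1}\\
\|\xi_i-A_i\xi_0\|_2&=O(\delta^{1/4}),\label{r2}\\
\|A_i\psi-\psi A_i\|_2&=O(\delta^{1/8}).\label{r3}
\end{align}
The constants depend neither on $m$ nor on the dimension.
\end{cor}
\begin{proof}
By (\ref{Jclose}), $J(e_i)=1+O(\delta)$. Theorem~\ref{stab} gives $r(z,e_i)=O(\delta^{1/2})$. This proves (\ref{r1}), and also $\|N(e_i)-N(e_0)\|_1=O(\delta^{1/2})$.

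Let $i\ge1$. The first inequality of Theorem~\ref{stab}, applied to $(e_0,e_i)$, now gives
\[
2\|N(e_0,e_i)\|_1\ge J(e_0)+J(e_i)-O(\delta^{1/2}).
\]
Choose a symmetry $A_i$ with $\tr A_iN(e_0,e_i)=\|N(e_0,e_i)\|_1$. Then
\[
\|\xi_i-A_i\xi_0\|_2^2=J(e_0)+J(e_i)-2\|N(e_0,e_i)\|_1=O(\delta^{1/2}),
\]
which is (\ref{r2}). It follows that $A_i\psi^2A_i$ is within $O(\delta^{1/4})$ of $N(e_i)$ in trace norm, and hence of $\psi^2$. The Powers-St{\o}rmer inequality $\|a-b\|_2^2\le\|a^2-b^2\|_1$ for $a,b\ge0$ (Ref.~\cite{PS}) gives (\ref{r3}).
\end{proof}

\section{Models built from symmetries}\label{sec:sym}
Let $A_0=1,A_1,\dots,A_m$ be symmetries in a tracial algebra $(\M,\tau)$. For $u=\sum_iu_ie_i$ put $A(u):=\sum_iu_iA_i$. For selfadjoint $Y\in\M$, let $\kappa(Y)$ be the trace of the projection onto $\ker Y$.

\begin{defi}\rm
The model $P[A]$ on $M_2\otimes\M$ has the state $\tilde\tau=\frac12\tr\otimes\,\tau$ and the derivatives $D_x=\tilde\tau(L_x\,\cdot\,)$, where, with the Pauli matrices $\sigma_1,\sigma_3$,
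\[
L_z=\sigma_1\otimes1,\qquad L_u=\sigma_3\otimes A(u).
\]
\end{defi}
When $\M$ is a matrix algebra, $P[A]$ is a linear family through the maximally mixed state.

\begin{lem}\label{honest}
The model $P[A]$ has defect zero and $J(e_i,e_j)=\tau(A_iA_j)$. For all $u$ and $t$,
\[
h(z,tu)-t^2J(u)\ge\kappa(A(u)).
\]
\end{lem}
\begin{proof}
We have $J(x)=\tilde\tau(L_x^2)$. The symmetries $L_z$ and $L_{e_i}$ anticommute, so $2(sL_z+tL_{e_i})-(s^2+t^2)\le1$. By (\ref{fisher}), $h(z,e_i)=1$. The symmetries $L_{e_0}$ and $L_{e_i}$ commute, and their joint measurement gives $h(e_0,e_i)=2$.

For the last claim, measure $\sigma_1$ on the kernel of $1\otimes A(u)$, and measure a fine discretization of $L_u$ on the complement. The information on $z$ is at least $\kappa(A(u))$, and the information on $u$ tends to $J(u)$.
\end{proof}
Thus a large kernel allows us to estimate $u$ optimally while keeping information on $z$. We now prove a converse for arbitrary models, in a form suited to games.

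\begin{defi}\rm
A {\it game} $\G$ has a finite set ${\cal Q}$ of questions, $q$ possible answers, a rational distribution on ${\cal Q}\times{\cal Q}$, and a set of {\it losing} quadruples $(v,a,w,b)$ with $(v,w)$ in the support. Two separated players receive $v$ and $w$, and answer $a$ and $b$. The value $\omega^*(\G)$ is the supremum of the winning probability over local measurements on finite-dimensional shared states.

A {\it perfect tracial strategy} is a family of projections $p_{va}$ in a tracial algebra such that $\sum_ap_{va}=1$ for each $v$, and $p_{va}p_{wb}=0$ for each losing quadruple.
\end{defi}

\begin{prop}\label{limit}
Let $P_k$ be finite-dimensional models whose defects tend to zero. After passing to a subsequence, there are symmetries $A_1,\dots,A_m$ in a tracial algebra $(\M,\tau)$ with the following properties.
\begin{enumerate}
\item[\rm(1)] For all $u$ and $t$,
\[
\limsup_k\bigl(h_k(z,tu)-t^2J_k(u)\bigr)\le\tau\bigl((1-t^2A(u)^2)_+\bigr).
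\]
\item[\rm(2)] Suppose that a game $\G$ has a perfect tracial strategy in $E\M E$, for a projection $E\ne0$, and that its projections are polynomials in the $A_i$. Then $\omega^*(\G)=1$.
\end{enumerate}
\end{prop}
\begin{proof}
Let ${\cal U}$ be the universal C$^*$-algebra generated by $m$ symmetries. Corollary~\ref{rigid} gives representations $\pi_k$ of ${\cal U}$ and matrices $\psi_k$ with $\|\psi_k\|_2\to1$. The elements $a$ with $\|[\pi_k(a),\psi_k]\|_2\to0$ form a closed subalgebra. By (\ref{r3}) it is all of ${\cal U}$.

As ${\cal U}$ is separable, along a subsequence $\tau(a):=\lim_k\tr\pi_k(a)\psi_k^2$ exists for every $a$. Moreover,
\begin{equation}\label{trace}
\lim_k\tr\pi_k(a)\psi_k\pi_k(b)\psi_k=\tau(ab).
\end{equation}
The left side is symmetric in $a$ and $b$, so $\tau$ is a tracial state. Let $\pi$ be its GNS representation, let $\M=\pi({\cal U})''$, and let $A_i$ be the images of the generators.

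(1) Let $a\in{\cal U}$ be the linear combination of $1$ and the generators with coefficients $u_i$. By (\ref{r1})--(\ref{r3}), in trace norm,
\[
N_k(z)=\psi_k^2+o(1),\qquad N_k(z,u)=o(1),\qquad N_k(u)=\psi_k\pi_k(a^2)\psi_k+o(1).
\]
For selfadjoint $b$ we have $\|\psi_k\pi_k(b)\psi_k\|_1\le\tr\pi_k(|b|)\psi_k^2$. So Theorem~\ref{stab} gives
\begin{align*}
h_k(z,tu)-t^2J_k(u)&\le r_k(z,tu)+\tfrac12\bigl(J_k(z)-t^2J_k(u)\bigr)\\
&\le\tfrac12\tau(|1-t^2a^2|)+\tfrac12\tau(1-t^2a^2)+o(1).
\end{align*}

(2) Lift $p_{va}$ to positive elements $b_{va}\in{\cal U}$, and lift $E=\sum_ap_{va}$ to a selfadjoint $\hat E\in{\cal U}$. Put $c_v=\max(1,\sum_ab_{va})^{-1/2}$ and $\hat p_{va}=c_vb_{va}c_v$. Then $\pi(\hat p_{va})=p_{va}$ and $\sum_a\hat p_{va}\le1$.

Let the players share the normalization of $\pi_k(\hat E)\psi_k$, regarded as a bipartite vector. They measure $\pi_k(\hat p_{va})$ and the transposes of $\pi_k(\hat p_{wb})$, answering arbitrarily on the remaining outcome. By (\ref{trace}), the probability of the outcomes $(a,b)$ tends to $\tau(p_{va}p_{wb})/\tau(E)$. These limits sum to one and vanish on losing quadruples.
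\end{proof}

\section{5-parameter model}\label{sec:five}
Three symmetries are enough to carry any game. The proof is algebraic, and is given in Appendix~\ref{app:enc}.

\begin{prop}\label{enc}
From a game $\G$ one can compute finitely many conditions
\begin{equation}\label{kern}
\sum_{u\in U_\nu}\kappa(A(u))\ge c_\nu
\end{equation}
on three symmetries. Each $U_\nu$ is a finite list of real algebraic vectors in $\R^4$, each $c_\nu$ is rational, and the following hold with $K=q|{\cal Q}|$.
\begin{enumerate}
\item[\rm(1)] If $\G$ has a perfect tracial strategy in $\M_0$, then (\ref{kern}) has a solution in $M_{4K}\otimes\M_0$ with $1,A_1,A_2,A_3$ linearly independent.
\item[\rm(2)] If (\ref{kern}) holds in a tracial algebra $\M$, then $\G$ has a perfect tracial strategy in some $E\M E\ne0$ whose projections are polynomials in the $A_i$.
\end{enumerate}
\end{prop}

\begin{defi}\rm
The {\it specification} of $\G$ is the following system of inequalities for a model with the parameters $z,e_0,e_1,e_2,e_3$:
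\begin{align}
J(z)+J(e_i)&\ge2h(z,e_i)&&(i=0,1,2,3),\label{s1}\\
h(e_0,e_i)&\ge J(e_0)+J(e_i)&&(i=1,2,3),\label{s2}\\
\sum_{u\in U_\nu}\bigl(h(z,tu)-t^2J(u)\bigr)&\ge c_\nu J(z)&&(\mbox{all }\nu,\ t=1,2,\dots).\label{s3}
\end{align}
These are linear and homogeneous in $h$. We enumerate them as $\ell_j(h)\ge0$ for $j=1,2,\dots$. A {\it solution} is a model, possibly on a von Neumann algebra, which satisfies all of them and has $\tr J=5$.
\end{defi}

\begin{thm}\label{univ}
\begin{enumerate}
\item[\rm(1)] If $\G$ has a perfect tracial strategy in $\M_0$, then its specification has a regular solution $P[A]$ on $M_{8K}\otimes\M_0$.
\item[\rm(2)] If finite-dimensional models $P_k$ satisfy $\tr J_k\to5$ and $\liminf_k\ell_j(h_k)\ge0$ for every $j$, then $\omega^*(\G)=1$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Combine Proposition~\ref{enc}(1) and Lemma~\ref{honest}.

(2) By (\ref{s1}) and (\ref{Jclose}), $J_k(z)\to1$. Together with (\ref{s1}) and (\ref{s2}), this shows that the defects tend to zero. Take the symmetries of Proposition~\ref{limit}. By (\ref{s3}),
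\[
\sum_{u\in U_\nu}\tau\bigl((1-t^2A(u)^2)_+\bigr)\ge c_\nu\qquad(t=1,2,\dots).
\]
Letting $t\to\infty$ gives (\ref{kern}). Now apply Proposition~\ref{enc}(2) and Proposition~\ref{limit}(2).
\end{proof}

\section{Undecidability}\label{sec:und}
We quote the following theorem of Ji, Natarajan, Vidick, Wright and Yuen (Ref.~\cite{JNVWY}). The bound on the number of answers is due to Dong, Fu, Natarajan, Qin, Xu and Yao (Ref.~\cite{Dong}; see also \S1 and Theorem 2.2 of Ref.~\cite{CM}). That bound is needed only for Theorem~\ref{fixed}.

\begin{thm}\label{mip}
There are constants $q$ and $\omega_0<1$, and a computable map from Turing machines $T$ to games $\G_T$ with $q$ answers, such that the following hold. If $T$ halts, then $\G_T$ has a perfect tracial strategy in a matrix algebra. If $T$ does not halt, then $\omega^*(\G_T)\le\omega_0$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{main}]
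We use repeatedly that the non-halting machines are not recursively enumerable.

(1) Finiteness follows from Lemma~\ref{net}. Suppose that $f(k)\ge d_5(1+1/k)$ is computable, and let $T$ be given. If a model is within a factor $1+1/k$ of a solution, then Lemma~\ref{basic}(2) shows that their values $h(G)$ differ by at most $5\|G\|/k$. So for each $r$ we can compute $k=k(T,r)$ such that every such model satisfies
\begin{equation}\label{test}
|\tr J-5|\le1/r,\qquad\ell_j(h)\ge-1/r\quad(j\le r).
\end{equation}
The $r$-th test asks whether some model of dimension at most $f(k)$ satisfies (\ref{test}). It is decidable by Lemma~\ref{basic}(4).

If $T$ halts, there is a regular finite-dimensional solution, so every test succeeds. If every test succeeds, then $\omega^*(\G_T)=1$ by Theorem~\ref{univ}(2), so $T$ halts. Hence $T$ fails to halt exactly when some test fails. This enumerates the non-halting machines, a contradiction.

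(2) An algorithm would give a computable bound in (1), by Lemma~\ref{net}.

(3) Consider an integer $r$, rational numbers $\alpha_1,\dots,\alpha_r\ge0$, and a rational $\eta>0$. Replace the algebraic vectors $u$ in $\sum_j\alpha_j\ell_j$ by close rational vectors. By Lemma~\ref{basic}(1), we can compute in this way a rational form $\ell'$ with $|\ell'(h)-\sum_j\alpha_j\ell_j(h)|\le\eta\tr J$ in all models, including those on von Neumann algebras. Call the trade-off inequality
\begin{equation}\label{obs}
-\ell'(h)-2\eta\tr J\ge0
\end{equation}
an {\it obstruction} for $T$. The obstructions can be listed effectively, and every solution violates every obstruction. So if $T$ halts, no obstruction is universal.

Suppose that $T$ does not halt. Consider the vectors $(\ell_1(h),\dots,\ell_r(h))$ of finite-dimensional models with $\tr J=5$. They form a bounded set, which is convex by Lemma~\ref{basic}(5). By Theorem~\ref{univ}(2), for some $r$ its closure misses the nonnegative orthant. Strict separation and homogeneity give rational $\alpha_j\ge0$ and $\eta>0$ such that
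\[
\sum_j\alpha_j\ell_j(h)\le-3\eta\tr J
\]
in all finite-dimensional models. By Lemma~\ref{basic}(3), this holds in all models. The corresponding obstruction is therefore universal.

Thus $T$ fails to halt exactly when one of its obstructions is universal. This proves (3).

(4) We first recall the standard argument that some non-halting $T$ has a perfect tracial strategy for $\G_T$. For each $r$, ask for a unital, positive, tracial functional on the words of length at most $2r$ in the $p_{va}$ which respects their relations. This is a decidable semidefinite feasibility problem. By compactness and the GNS construction, all these problems are feasible exactly when a perfect tracial strategy exists. See Ref.~\cite{PSSTW}. So the machines without such a strategy are recursively enumerable. None of them halts, so they cannot include all non-halting machines.

Take such a $T$. Theorem~\ref{univ}(1) gives a regular solution on a von Neumann algebra, and it violates the universal obstruction found in (3). The last assertion follows from Lemma~\ref{basic}(2).
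\end{proof}

The difficulty is already present in the noisy versions of a single small sensor.

\begin{cor}
Let $P_*$ be the pure state model on $\mathbb C^6$ with $\rho=|0\rangle\langle0|$ and $D_i=\frac12(|0\rangle\langle i|+|i\rangle\langle0|)$ for $1\le i\le5$. The realization problem remains undecidable if only images of $P_*$ under quantum channels are admitted.
\end{cor}
\begin{proof}
The proof of Theorem~\ref{main}(1) approximated only the models $P[A]$ on matrix algebras. After a change of parameters, these have $\rho=I/d$ and $J=I$. So the proof of Lemma~\ref{net} gives undecidability for any class containing all five-parameter models with $\rho=I/d$ and $J=I$.

For such a model, $|0\rangle\mapsto I/\sqrt d$ and $|i\rangle\mapsto L_i/\sqrt d$ define an isometry into the Hilbert-Schmidt space $\mathbb C^d\otimes\mathbb C^d$. Tracing out the second factor turns $P_*$ into the given model.
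\end{proof}

\section{Conclusions}
The randomness condition was introduced to recognize when the attainable bound has a closed form. Because it is stable, it also allows the bounds of a five-parameter model to express an arbitrary nonlocal game. Consequently the possible trade-offs admit no effective classification, and no sound, effectively axiomatized theory proves all universal trade-off inequalities.

Theorem~\ref{main} extends to every $n\ge5$, by adjoining independent classical parameters and applying the specification to the first five. We do not know what happens for $n=2,3,4$. We also do not know whether the constant $\lambda_0$ in Theorem~\ref{fixed} can be taken arbitrarily large.

\appendix
\bigskip\noindent{\LARGE\bf Appendices}

\section{Proof of Proposition~\ref{enc}}\label{app:enc}
We first encode the game in three selfadjoint operators, and then obtain these by compressing symmetries.

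\subsection{Kernels}
The trace of a closed subspace means the trace of its projection, which we assume to lie in $\M$. If an element of $\M$ maps one such subspace bijectively onto another, their traces are equal, by polar decomposition.

\begin{lem}\label{ker}
Let $Y\in\M$ be selfadjoint and let $R\in\M$ be a projection.
\begin{enumerate}
\item[\rm(1)] If the spectrum of $Y$ consists of integers, then $\ker(Y\pm R/2)=\ker Y\cap\ker R$.
\item[\rm(2)] If $Y$ is invertible and $c\ne0$ is real, then $\kappa(Y-R/c)$ is the trace of the kernel of $RY^{-1}R-cR$ inside the range of $R$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Let $Yv=\mp w/2$ with $w=Rv$. Then $w\perp\ker Y$, and the inverse of $Y$ on $(\ker Y)^\perp$ has norm at most one. Hence $\|w\|^2=\langle w,v\rangle=\mp\frac12\langle w,Y^{-1}w\rangle\le\frac12\|w\|^2$, so $w=0$. The other inclusion is clear.

(2) This is the Birman-Schwinger principle. The maps $v\mapsto Rv$ and $w\mapsto Y^{-1}w/c$ are mutually inverse between the two kernels.
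\end{proof}

\subsection{Three selfadjoint operators}
Number the pairs $(v,a)$ by $j=1,\dots,K$. Let ${\cal E}$ consist of the pairs $(j,k)$ which form a losing quadruple or are different answers to one question. This is the game graph of Ref.~\cite{MRV}. A perfect tracial strategy in $(\M_0,\tau_0)$ is the same as a family of projections with
\begin{equation}\label{pack}
p_jp_k=0\quad\bigl((j,k)\in{\cal E}\bigr),\qquad\sum_j\tau_0(p_j)=K/q.
\end{equation}
Indeed, the sum for each question is then a projection, and the total trace forces each of these $K/q$ sums to be $1$.

Put $\mu_l=\frac1K\sum_{j=1}^K\frac1{j+l}$. Consider the following conditions on selfadjoint $Z,Q,E$ in a tracial algebra:
\begin{gather}
\kappa(Z-j)\ge1/K\qquad(1\le j\le K),\label{k1}\\
\kappa(Q)\ge1-\tfrac1q,\quad\kappa(Q-1)\ge\tfrac1q,\quad\kappa(E)\ge1-\tfrac1K,\quad\kappa(E-1)\ge\tfrac1K,\label{k2}\\
\sum_{j=1}^K\Bigl(\kappa\bigl(Z-j+\tfrac12Q\bigr)+\kappa\bigl(Z-j-\tfrac12(1-Q)\bigr)\Bigr)\ge1,\label{k3}\\
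\kappa(Z+l-E/\mu_l)\ge1/K\qquad(1\le l\le K),\label{k4}\\
\kappa\bigl(Z-j+(j-k)Q+\tfrac12E\bigr)+\kappa\bigl(Z-k+\tfrac12Q\bigr)\ge1/K\quad\bigl((j,k)\in{\cal E}\bigr).\label{k5}
\end{gather}

\begin{lem}\label{three}
These conditions hold if and only if the algebra can be identified with $M_K\otimes\M_0$ so that
\begin{equation}\label{form}
Z=\diag(1,\dots,K),\qquad Q=\diag(p_1,\dots,p_K),\qquad E=(1/K)_{j,k=1}^K,
\end{equation}
with projections $p_j$ satisfying (\ref{pack}). One may take $\M_0$ to be the corner defined by $E$, and then the $p_j$ are polynomials in $Z,Q,E$.
\end{lem}
\begin{proof}
Condition (\ref{k1}) says that $Z=\sum_jjZ_j$, where the $Z_j$ are projections of trace $1/K$ with sum $1$. Condition (\ref{k2}) says that $Q$ and $E$ are projections of traces $1/q$ and $1/K$.

By Lemma~\ref{ker}(1), the terms in (\ref{k3}) are the traces of the mutually orthogonal projections $Z_j\wedge(1-Q)$ and $Z_j\wedge Q$. So (\ref{k3}) says that $Z$ and $Q$ commute.

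By Lemma~\ref{ker}(2), condition (\ref{k4}) says that $E(Z+l)^{-1}E=\mu_lE$, that is,
\[
\sum_j\frac{EZ_jE-E/K}{j+l}=0\qquad(1\le l\le K).
\]
The Cauchy matrix $(1/(j+l))$ is invertible, so this means $EZ_jE=E/K$ for every $j$.

Put $W_j=\sqrt KZ_jE$. Then $W_j^*W_j=E$. The projection $W_jW_j^*$ lies under $Z_j$ and has the same trace, so it equals $Z_j$. The matrix units $W_jW_k^*$ identify the algebra with $M_K\otimes\M_0$, where $\M_0$ is the corner defined by $E$. Since $W_j^*EW_k=E/K$, we obtain (\ref{form}) with $p_j=W_j^*QW_j$. The trace of $Q$ gives the second part of (\ref{pack}). Conversely, (\ref{form}) and that trace condition imply (\ref{k1})--(\ref{k4}).

It remains to interpret (\ref{k5}). The operator $Y=Z-j+(j-k)Q$ has integer spectrum, and its $i$-th diagonal entry is $(i-j)(1-p_i)+(i-k)p_i$. If $j\ne k$, its kernel consists of the columns with a vector from $\ker p_j$ in place $j$, a vector from the range of $p_k$ in place $k$, and zeros elsewhere. A column lies in $\ker E$ when its entries sum to zero.

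So Lemma~\ref{ker}(1) shows that the first term of (\ref{k5}) is $\tau_0((1-p_j)\wedge p_k)/K$. This is also true for $j=k$, when both sides vanish. The second term is $\tau_0(1-p_k)/K$. Hence (\ref{k5}) is equivalent to $p_k\le1-p_j$.
\end{proof}

\subsection{Three symmetries}
Make an invertible rational linear change from $Z,Q,E$ to $H_1,H_2,H_3$ with two properties. First, every operator inside a $\kappa$ in (\ref{k1})--(\ref{k5}) takes the form
\begin{equation}\label{pencil}
t+\beta_1H_1+\beta_2H_2+\beta_3H_3,\qquad|\beta_1|>|\beta_2|>|\beta_3|>0.
\end{equation}
Second, $\|H_i\|\le1/4$ whenever $\|Z\|\le K$ and $\|Q\|,\|E\|\le1$. To do this, choose a change for which all the finitely many coefficients $\beta_i$ are nonzero. Then multiply $H_3,H_2,H_1$, in this order, by successively smaller constants.

We begin the list (\ref{kern}) with
\begin{equation}\label{k6}
\sum_{c\in\{\pm1,\pm3\}}\kappa(A_1+2A_2-c)\ge1,\qquad\kappa(A_3-1)\ge\tfrac14,\qquad\kappa(A_3+1)\ge\tfrac34.
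\end{equation}
The first condition says that $A_1$ and $A_2$ commute. To see this, put $U=A_1A_2$. Since $(A_1+2A_2)^2=5+2(U+U^*)$, the condition is equivalent to $(U+U^*)^2=4$, hence to $U=U^*$. The other two conditions say that the projection $R=(1+A_3)/2$ has trace $1/4$. In the tracial algebra $(R\M R,4\tau)$ put
\begin{equation}\label{compress}
H_1=RA_1R,\qquad H_2=RA_2R,\qquad H_3=RA_1A_2R.
\end{equation}

\begin{lem}\label{cayley}
For each expression (\ref{pencil}) one can compute a real algebraic $u\in\R^4$ with the following property. Whenever (\ref{k6}) holds, the value of $\kappa$ at (\ref{pencil}), computed in $(R\M R,4\tau)$, is $4\kappa(A(u))$.
\end{lem}
\begin{proof}
For $s=(s_1,s_2)\in\{\pm1\}^2$ put $y(s)=\alpha+\beta_1s_1+\beta_2s_2+\beta_3s_1s_2$. Direct expansion gives
\begin{equation}\label{quad}
\sum_ss_1s_2\prod_{s'\ne s}y(s')=-4\bigl(\beta_3\alpha^2-2\beta_1\beta_2\alpha+\beta_3(\beta_1^2+\beta_2^2-\beta_3^2)\bigr).
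\end{equation}
The quadratic in parentheses has discriminant $4(\beta_1^2-\beta_3^2)(\beta_2^2-\beta_3^2)>0$. Choose a root $\alpha\ne t$.

The four numbers $y(s)$ are distinct, because the $|\beta_i|$ are. If one of them were zero, the left side of (\ref{quad}) would have exactly one nonzero term. So none is zero, and $\sum_ss_1s_2/y(s)=0$. Therefore $1/y(s)=w_0+w_1s_1+w_2s_2$ for some real algebraic $w_i$.

The operator $Y=w_0+w_1A_1+w_2A_2$ has the inverse $y(A_1,A_2)$. Thus
\[
RY^{-1}R-(\alpha-t)R=tR+\beta_1H_1+\beta_2H_2+\beta_3H_3.
\]
Define $u$ by $A(u)=Y-R/(\alpha-t)$, and apply Lemma~\ref{ker}(2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{enc}]
The list (\ref{kern}) consists of (\ref{k6}) and the translations of (\ref{k1})--(\ref{k5}) by Lemma~\ref{cayley}. Part (2) follows by applying Lemma~\ref{three} in $R\M R$.

For part (1), define $Z,Q,E$ in $\M_1=M_K\otimes\M_0$ by (\ref{form}), and pass to the $H_i$. The four operators
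\[
M_s=\tfrac14(1+s_1H_1+s_2H_2+s_1s_2H_3)
\]
are positive and invertible, and they sum to $1$. Index the rows of $\M=M_4\otimes\M_1$ by $s$. Let $V$ be the column with entries $M_s^{1/2}$, so that $V^*V=1$. Put
\[
A_1=\diag(s_1),\qquad A_2=\diag(s_2),\qquad A_3=2VV^*-1.
\]
Then (\ref{k6}) holds. The map $X\mapsto VXV^*$ is a trace preserving isomorphism from $\M_1$ onto $(R\M R,4\tau)$. It sends the given $H_i$ to the operators (\ref{compress}). So all of (\ref{kern}) holds. Finally $A_3$ has nonzero off-diagonal entries, so $1,A_1,A_2,A_3$ are linearly independent.
\end{proof}

\section{Proof of Theorem~\ref{fixed}}\label{app:fix}
Here we use one parameter for each projection of the strategy. The constants in $O(\cdot)$ depend only on the constant $q$ of Theorem~\ref{mip}.

Suppose that $T$ halts, and let $p_1,\dots,p_K$ be a perfect tracial strategy for $\G_T$ in a matrix algebra. Put $A_j=2p_j-1$ and $n=K+2$. Let $P_0$ be a classical model with $J=I$. For small $\varepsilon>0$, the direct sum of $P[A]$ and $P_0$ with weights $1-\varepsilon$ and $\varepsilon$ is regular. Let $P'$ be a model of dimension at most $d_n(1+\varepsilon)$ within a factor $1+\varepsilon$ of this sum.

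The numbers $J(z)$, $J(e_i)$, $J(e_i+e_j)$, $h(z,e_i)$ and $h(e_0,e_i)$ are at most $4$ for both $P[A]$ and $P_0$. By Lemma~\ref{basic}(2) and (5), their values for $P'$ and $P[A]$ differ by $O(\varepsilon)$. So $P'$ has defect $O(\varepsilon)$, and $J'(e_i,e_j)=\tau(A_iA_j)+O(\varepsilon)$.

Apply Corollary~\ref{rigid} to $P'$, obtaining $\psi$ and symmetries $A_i'$. Put $\eta=\varepsilon^{1/8}$. By (\ref{r2}) and (\ref{r3}), for $0\le i,j\le K$,
\[
\tr A_i'\psi A_j'\psi={\rm Re}\tr A_i'A_j'\psi^2+O(\eta)=\tau(A_iA_j)+O(\eta).
\]
Put $p_j'=(1+A_j')/2$ and $B_v=\sum_ap_{va}'$. Expanding, and using $\sum_ap_{va}=1$, we get
\[
\|p_{va}'\psi p_{wb}'\|_2^2=\tau(p_{va}p_{wb})+O(\eta),\qquad\|(B_v-1)\psi\|_2^2=O(\eta).
\]
Let $c_v=\max(1,B_v)^{-1/2}$. Then $|c_v-1|\le|B_v-1|$, so $\|c_v\psi c_w-\psi\|_2=O(\eta^{1/2})$.

The operators $c_vp_{va}'c_v$ have sum at most $1$. As in Proposition~\ref{limit}(2), let the players measure them and their transposes on the normalization of $\psi$. The outcomes $(a,b)$ have probability
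\[
\|p_{va}'c_v\psi c_wp_{wb}'\|_2^2\big/\|\psi\|_2^2=\tau(p_{va}p_{wb})+O(\eta^{1/2}).
\]
So the players win with probability $1-O(\varepsilon^{1/16})$. Fix a rational $\varepsilon>0$, independent of $T$, for which this exceeds $\omega_0$.

Together with Theorem~\ref{mip}, we have shown that $T$ halts if and only if $\G_T$ can be won with probability greater than $\omega_0$ in local dimension at most $d_{K+2}(1+\varepsilon)$. We may take $\omega_0$ rational. A computable bound on $d_n(1+\varepsilon)$ would then decide the halting problem, by Tarski's theorem.

Finally choose a rational $\lambda_0>1$ with $\lambda_0^5\le\min\{2,1+\varepsilon\}$. Then $d_n(\lambda_0)\ge d_n(\lambda_0^5)\ge d_n(1+\varepsilon)$. This proves the first assertion of Theorem~\ref{fixed}, and Lemma~\ref{net} gives the second. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{YL} H. P. Yuen and M. Lax, IEEE Trans. Inf. Theory {\bf 19}, 740 (1973).
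\bibitem{Hol} A. S. Holevo, {\it Probabilistic and Statistical Aspects of Quantum Theory} (North-Holland, Amsterdam, 1982).
\bibitem{Nag} H. Nagaoka, Trans. Jap. Soc. Ind. Appl. Math. {\bf 1}, 305 (1991).
\bibitem{Mat} K. Matsumoto, J. Phys. A {\bf 35}, 3111 (2002).
\bibitem{Hay} M. Hayashi, ``A linear programming approach to attainable Cram\'er-Rao type bounds and randomness condition,'' arXiv preprint.
\bibitem{GM} R. D. Gill and S. Massar, Phys. Rev. A {\bf 61}, 042312 (2000).
\bibitem{Yam} K. Yamagata, ``An attainable Gill-Massar-type bound for spin-factor models,'' arXiv:2609.23020 (2026).
\bibitem{Zhu} H. Zhu, Sci. Rep. {\bf 5}, 14317 (2015).
\bibitem{KGV} I. Kull, P. Allard Gu\'erin and F. Verstraete, ``Uncertainty and trade-offs in quantum multiparameter estimation,'' arXiv:2002.05961 (2020).
\bibitem{LW} X.-M. Lu and X. Wang, Phys. Rev. Lett. {\bf 126}, 120503 (2021).
\bibitem{HO} M. Hayashi and Y. Ouyang, Quantum {\bf 7}, 1094 (2023).
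\bibitem{Con} L. O. Conlon et al., ``Deciding the attainability of the multiparameter quantum Fisher information is NP-hard,'' arXiv:2609.35975 (2026).
\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, ``${\rm MIP}^*={\rm RE}$,'' arXiv:2001.04383 (2020).
\bibitem{Dong} Y. Dong, H. Fu, A. Natarajan, M. Qin, H. Xu and P. Yao, ``The computational advantage of MIP$^*$ vanishes in the presence of noise,'' arXiv:2312.04360, Theorem 6.10.
\bibitem{MY} D. Mayers and A. Yao, Quantum Inf. Comput. {\bf 4}, 273 (2004).
\bibitem{FMS} H. Fu, C. A. Miller and W. Slofstra, ``The membership problem for constant-sized quantum correlations is undecidable,'' arXiv:2101.11087 (2021).
\bibitem{CD} B. Collins and K. Dykema, ``A linearization of Connes' embedding problem,'' arXiv:0706.3918 (2007).
\bibitem{BC} S. L. Braunstein and C. M. Caves, Phys. Rev. Lett. {\bf 72}, 3439 (1994).
\bibitem{Tar} A. Tarski, {\it A Decision Method for Elementary Algebra and Geometry} (University of California Press, Berkeley, 1951).
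\bibitem{YKL} H. P. Yuen, R. S. Kennedy and M. Lax, IEEE Trans. Inf. Theory {\bf 21}, 125 (1975).
\bibitem{RR} M. Rosenblum and J. Rovnyak, {\it Hardy Classes and Operator Theory} (Oxford University Press, New York, 1985), Chapter 6.
\bibitem{PS} R. T. Powers and E. St{\o}rmer, Commun. Math. Phys. {\bf 16}, 1 (1970).
\bibitem{CM} E. Culf and K. Mastel, ``RE-completeness of entangled constraint satisfaction problems,'' arXiv:2410.21223 (2024).
\bibitem{PSSTW} V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov and A. Winter, J. Funct. Anal. {\bf 270}, 2188 (2016).
\bibitem{MRV} L. Man\v{c}inska, D. E. Roberson and A. Varvitsiotis, ``On deciding the existence of perfect entangled strategies for nonlocal games,'' Chicago J. Theor. Comput. Sci. (2016).
\end{thebibliography}
\end{document}
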